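\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\setlist[enumerate]{label=(\roman*)}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bcal}{\mathcal{B}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\lb}{\bar\ell}

\begin{document}

\title{\bf Decentralized Payment Clearing with Limited Block Capacity and Continuous Bidding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
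In this paper, we study the blockchain clearing mechanism of Amini, Bichuch and Feinstein when a block can hold $C$ of the $m$ obligations. Their characterization of the terminal net worths requires $C\ge m$; we treat every $C\ge1$. For discrete bids whose fees lie in $(0,1)$ and are distinct for each debtor, we prove that the terminal net worths solve the original clearing equation for the network left after finitely many blocks, and that they are unique for almost all cash holdings and bid sizes. For arbitrary bids with no mass at fee zero, we obtain a clearing condition in which seniority is relaxed by the optimal factor $\min\{1,C/m\}$. We then remove the discretization from the bidding game, with bounded shocks and continuous, strictly increasing utilities. If $C\ge m$, or if bids range over closed sets with no mass at fee zero, a mixed Nash equilibrium exists once the miners' tie-breaking is part of the equilibrium. With $C\ge m$ and pro-rata tie-breaking, existence can fail. It holds if the shocks have full support and the network is acyclic, or has enough senior external debt.
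\end{abstract}

\section{Introduction}\label{sec:intro}

When a bank cannot pay all of its creditors, the order of payment decides who bears the loss and who defaults next. Amini, Bichuch and Feinstein~\cite{ABF} proposed to let a blockchain determine this order. Creditors attach fees to their claims, and miners fill each block so as to collect as much as possible. If one block can hold every obligation, the fees act as seniorities and the terminal net worths solve a fixed point equation. With smaller blocks, a miner may prefer a large payment at a low fee to a small payment at a high fee, and seniority breaks down. In this paper, we extend the theory of terminal net worths to blocks of any size, and we use it to construct equilibrium bids without a grid.

We proceed as follows. Sections~\ref{sec:lit}--\ref{sec:contrib} discuss earlier work, our motivation and our results. Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:seniority} collects stability estimates for the fixed point equation. Section~\ref{sec:capacity} treats clearing at an arbitrary capacity, and Section~\ref{sec:bidding} treats the bidding game. Open questions are listed in Section~\ref{sec:conclusion}.

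\subsection{Literature Review}\label{sec:lit}

Network clearing goes back to Eisenberg and Noe~\cite{EN}; seniorities were added in~\cite{Elsinger}. The closest work to ours is~\cite{ABF}, whose model we adopt. It shows that the cash accounts converge at any capacity (Proposition 4.4 there). It identifies the limit, and shows that it is unique, when the capacity is at least the number of obligations (Lemma 4.5 and Proposition 4.7). It also obtains a mixed equilibrium when fees and amounts lie on finite grids (Corollary 5.2).

For general bankruptcy rules, uniqueness of the equities is proved in~\cite{GRB}, and conditions for uniqueness of the payments are given in~\cite{CH24}. In a model with a smallest unit of account, a large class of decentralized processes reaches the least clearing matrix~\cite{CH18}. For piecewise linear rules, the least clearing state can be computed in polynomial time~\cite{BHH}. In these works each debtor follows a fixed monotone division rule. Miners with limited space follow no such rule, because their choice depends on the current cash of every bank.

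The games in~\cite{BHS,KKZ,HW} let debtors choose their priorities, whereas here creditors buy them. Block size and paid priority are studied for trading venues, without default contagion, in~\cite{LD,CCD}. Our equilibrium proofs build on two known ideas. The first is the endogenous sharing rule of Simon and Zame~\cite{SZ}; see also~\cite{JSSZ}. The second, used for auctions by Jackson and Swinkels~\cite{JS}, is to recover a prescribed sharing rule by proving that ties do not occur.

\subsection{Motivation}\label{sec:motivation}

A network of $n$ banks can contain $n(n-1)$ obligations, while the size of a block is fixed by the protocol. A stress test based on the fixed point equation therefore needs to know whether the ledger has a determinate outcome, and how far that outcome can be from the prediction. Likewise, if equilibrium fees are to be read as prices of counterparty risk, one should know whether the equilibria survive as the fee grid is refined.

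\subsection{Primary contributions}\label{sec:contrib}

Write $C$ for the capacity and $m$ for the number of obligations.
\begin{enumerate}
\item We give a \emph{clearing condition for every capacity} (Theorem~\ref{thm:main}). When $C<m$ we assume that no bid has mass at fee zero. The condition relaxes seniority by the factor $\theta=\min\{1,C/m\}$, and no larger factor is valid. It yields explicit bounds on the distance to the equities of~\cite{ABF}. These are of order $1-\theta$ for separated bids, and of the optimal order $\sqrt{1-\theta}$ for bids with bounded densities.
\item We prove \emph{generic uniqueness for every capacity}. For discrete bids with fees in $(0,1)$ that are distinct for each debtor, the whole blockchain is unique for almost all cash holdings and bid sizes. For such bids, the terminal net worths always solve the equation of~\cite{ABF} for the network left after finitely many blocks (Theorem~\ref{thm:discrete}). Among arbitrary bids, the terminal cash accounts are unique on a dense $G_\delta$ set of data (Corollary~\ref{cor:generic}).
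\item We prove \emph{existence of equilibrium without discretization}. Theorem~\ref{thm:nash} lets the miners' tie-breaking be part of the equilibrium. It covers unrestricted bids if $C\ge m$, and closed sets of bids with no mass at fee zero if $C<m$. Theorem~\ref{thm:prorata} keeps pro-rata tie-breaking for $C\ge m$, under a support condition on the shocks and a condition on cycles. Neither condition can be omitted.
\end{enumerate}

\section{Overview of Financial Setting}\label{sec:setting}

There are $n$ banks, indexed by $[n]=\{1,\dots,n\}$. After collateral has been exchanged, bank $i$ holds cash $v_i\ge0$ and owes $\ell_{ij}\ge0$ to bank $j$, with $\ell_{ii}=0$. In the notation of~\cite{ABF},
\[
\ell_{ij}=(1-\mu)L_{ij},\qquad v_i=x_i+\mu\sum_j[(1-f_R)L_{ji}-L_{ij}].
\]
Let $E=\{(i,j):\ell_{ij}>0\}$, $m=|E|\ge1$, $\lb_i=\sum_j\ell_{ij}$ and $\Lambda=\sum_i\lb_i$. A block may contain payments on at most $C\in\N$ obligations, and we put $\theta=\min\{1,C/m\}$.

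The \emph{bid} of creditor $j$ on the obligation $(i,j)$ is a Borel measure $b_{ij}$ on $[0,1]$ of mass $\ell_{ij}$. When a unit bid at fee $f$ is paid, the miner receives $f$ and the creditor receives $1-f$. List the units by decreasing fee: let $q_{ij}:[0,\ell_{ij})\to[0,1]$ be the nonincreasing right-continuous function that maps Lebesgue measure to $b_{ij}$. The fee and the net receipt on the first $y$ units are
\begin{equation}\label{eq:phi}
\varphi_{ij}(y)=\int_0^y q_{ij}(r)\,dr=\min_{g\in[0,1]}\Big\{gy+\int(f-g)^+\,b_{ij}(df)\Big\},\qquad \psi_{ij}(y)=y-\varphi_{ij}(y).
\end{equation}
Both functions are nondecreasing and $1$-Lipschitz, and $\varphi_{ij}$ is concave. Let $H_i$ be the fee function defined in the same way from $B_i=\sum_jb_{ij}$. Thus $H_i(s)$ is the fee on the $s$ most expensive units that bank $i$ owes. The total fee on offer is $\bar\Phi=\sum_iH_i(\lb_i)$.

Bids carry the weak topology. By the minimum formula in~\eqref{eq:phi}, weak convergence of bids implies uniform convergence of $\varphi_{ij}$, $\psi_{ij}$ and $H_i$. A bid profile is \emph{tied} if two creditors of one debtor have atoms at a common fee $f<1$, and \emph{untied} otherwise. It is \emph{$d$-separated} if the supports of any two bids on the same debtor are at distance at least $d>0$.

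\section{Default Contagion under Strict Seniority}\label{sec:seniority}

Suppose that bank $i$ pays a total of $s\in[0,\lb_i]$ in order of decreasing fee, sharing ties pro rata. There is then a \emph{threshold} $g\in[0,1]$ such that all bids above $g$ are paid and none below $g$ is. The gross payment to $j$ is
\begin{equation}\label{eq:P}
P_{ij}(s)=\int\mathrm{Leb}\big\{r\in[0,1]:(1-r)B_i((f,1])+rB_i([f,1])\le s\big\}\,b_{ij}(df),
\end{equation}
and the net receipt is $R_{ij}(s)=\psi_{ij}(P_{ij}(s))$. These functions are continuous and nondecreasing, with
\begin{equation}\label{eq:sumR}
\sum_jP_{ij}(s)=s,\qquad \sum_jR_{ij}(s)=s-H_i(s).
\end{equation}
The clearing equation of~\cite[equation (4)]{ABF}, for net worths $K_i\ge-\lb_i$, reads
\begin{equation}\label{eq:K}
K_i=v_i-\lb_i+\sum_jR_{ji}(\lb_j-K_j^-),\qquad i\in[n].
\end{equation}
For $v\ge0$, iterating the right-hand side from $-\lb$ gives an increasing sequence whose limit is the least solution.

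Our first lemma is the conservation argument behind the uniqueness of equities in~\cite{EN,GRB,ABF}. We need a version that compares two cash vectors, possibly with negative entries.

\begin{lemma}\label{lem:compare}
Let $K$ and $K'$ solve~\eqref{eq:K} for the same bids and for $v,v'\in\R^n$ respectively. With $S=\{i:K_i>K_i'\}$,
\[
\sum_{i\in S}\big[K_i^+-(K_i')^+\big]\le\sum_{i\in S}(v_i-v_i').
\]
Consequently $\|K^+-(K')^+\|_1\le\|v-v'\|_1$.
\end{lemma}
\begin{proof}
Put $p=\lb-K^-$ and $p'=\lb-(K')^-$. Subtracting the two equations and summing over $S$ gives
\[
\sum_{i\in S}\big[K_i^+-(K_i')^+\big]+\sum_{i\in S}(p_i-p_i')=\sum_{i\in S}(v_i-v_i')+\sum_j\sum_{i\in S}\big[R_{ji}(p_j)-R_{ji}(p_j')\big].
\]
For $j\notin S$ the last inner sum is nonpositive. For $j\in S$ it is at most $p_j-p_j'$, by~\eqref{eq:sumR}. This proves the first claim. For the second, add the same inequality with the two solutions exchanged.
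\end{proof}

In particular, all solutions of~\eqref{eq:K} have the same positive part, which we denote by $V^*=V^*(v,b)$. It is a Borel function of $(v,b)$, by~\eqref{eq:P} and the iteration above.

\begin{remark}
The negative parts need not agree under the condition stated in the arXiv version of~\cite[Lemma 4.5]{ABF}. If two banks without cash owe each other one unit at fee zero, every $K_1=K_2\in[-1,0]$ is a solution. We do not use that uniqueness statement.
\end{remark}

The next lemma shows that a division of payments which loses little in fees is close to the division by seniority.

\begin{lemma}\label{lem:gap}
Fix a bank $i$ and amounts $y_j\in[0,\ell_{ij}]$ with sum $s$. Put
\[
\Delta=H_i(s)-\sum_j\varphi_{ij}(y_j),\qquad M=\sum_j|\psi_{ij}(y_j)-R_{ij}(s)|.
\]
Then $\Delta\ge0$, and:
\begin{enumerate}
\item if the bids are untied and $\Delta=0$, then $M=0$;
\item if $B_i$ has a density bounded by $\rho_i$, then $M\le2\sqrt{\rho_i\Delta}$;
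\item if the bids are $d$-separated, then $M\le2\Delta/d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be a threshold at $s$, let $I_j$ be the interval between $y_j$ and $P_{ij}(s)$, and let $I$ be the total length of these intervals. Then $M\le I$, so assume $I>0$. Since $\sum_j(P_{ij}(s)-y_j)=0$,
\[
\Delta=\sum_j\int_{y_j}^{P_{ij}(s)}(q_{ij}(r)-g)\,dr=\sum_j\int_{I_j}|q_{ij}(r)-g|\,dr\ge0.
\]
At least two of the intervals are nondegenerate. If $\Delta=0$, then $q_{ij}=g$ almost everywhere on each $I_j$, so two creditors have atoms at $g$. For untied bids this forces $g=1$. Each $\psi_{ij}$ is then constant on $I_j$, which proves (i).

In case (ii), the part of the intervals on which $|q_{ij}-g|\le r$ has length at most $2\rho_ir$. Hence $\Delta\ge\int_0^\infty(I-2\rho_ir)^+dr=I^2/(4\rho_i)$.

In case (iii), the underpaid units and the overpaid units each have mass $I/2$. They belong to different creditors and lie on opposite sides of $g$. Their fees thus differ by at least $d$, and $\Delta\ge dI/2$.
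\end{proof}

\begin{corollary}\label{cor:cont}
Fix the liabilities. If $b^k\to b$ and $b$ is untied, then $V^*(v,b^k)\to V^*(v,b)$ uniformly in $v\ge0$.
\end{corollary}
\begin{proof}
Let $s_k\to s$. Any limit point $(y_j)_j$ of $(P^k_{ij}(s_k))_j$ has sum $s$ and satisfies $\sum_j\varphi_{ij}(y_j)=H_i(s)$. Lemma~\ref{lem:gap}(i) gives $R^k_{ij}(s_k)\to R_{ij}(s)$, so $R_{ij}^k\to R_{ij}$ uniformly. A solution of~\eqref{eq:K} for $(v,b^k)$ is a solution for $(v+\xi,b)$ with $\|\xi\|_1\le\sum_{i,j}\|R^k_{ij}-R_{ij}\|_\infty$. Now apply Lemma~\ref{lem:compare}.
\end{proof}

\section{Default Contagion with Limited Block Capacity}\label{sec:capacity}

\subsection{Blockchain Clearing}\label{sec:chain}

Within one obligation, a fee-maximizing miner serves the most expensive outstanding units first. The ledger of~\cite[Section 4.1]{ABF} is therefore described by the cumulative gross payments $y_{ij}\in[0,\ell_{ij}]$. At a state $y$, the total payment, net worth and cash account of bank $i$ are
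\[
p_i=\sum_jy_{ij},\qquad K_i=v_i-\lb_i+\sum_j\psi_{ji}(y_{ji}),\qquad V_i=K_i+\lb_i-p_i.
\]
The fees collected so far are $\Phi(y)=\sum_{i,j}\varphi_{ij}(y_{ij})$. Bank $i$ can pay $w_i=\min\{V_i,\lb_i-p_i\}$ at once, and we put $W=\sum_iw_i$. These definitions give
\begin{equation}\label{eq:conserve}
V_i=w_i+K_i^+,\qquad W+\sum_iK_i^++\Phi=\sum_iv_i.
\end{equation}

A block $z\in\R_+^E$ is \emph{feasible} at $y$ if $y+z\le\ell$, if $\sum_jz_{ij}\le V_i$ for all $i$, and if at most $C$ entries of $z$ are positive. It is \emph{greedy} if it maximizes $\Phi(y+z)$ among feasible blocks. When $C\ge m$ we also require $\sum_jz_{ij}=w_i$ for all $i$. This convention matters only for bids at fee zero, and it is also made in the proof of~\cite[Proposition 4.7]{ABF}. Greedy blocks exist because the feasible set is compact and $\Phi$ is continuous and nondecreasing.

A \emph{blockchain} is a sequence $Y=(y^t)_{t\ge0}$ with $y^0=0$ in which $y^{t+1}-y^t$ is greedy at $y^t$ for every $t$. It increases to a limit $y^\infty$. A superscript $t\le\infty$ denotes evaluation at $y^t$, so $K^\infty$ is the vector of \emph{terminal net worths}. For $C\ge m$, sharing ties pro rata gives the \emph{pro-rata blockchain}, for which $y^t_{ij}=P_{ij}(p_i^t)$.

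\begin{assumption}\label{ass:live}
Either $C\ge m$, or no bid has an atom at fee zero.
\end{assumption}

Some assumption of this kind is needed. Let $C=1$, let banks $1$ and $2$ owe each other two units at fee $1/2$, and let $v_1=1$ and $v_2=0$. Their shrinking payments occupy every block. An obligation elsewhere that is bid at fee zero is never paid, however rich its debtor is.

The following estimate holds no matter how badly earlier blocks have violated seniority.

\begin{lemma}\label{lem:block}
Every blockchain satisfies
\[
\Phi^{t+1}-\Phi^t\ge\theta\sum_i\big[H_i(p_i^t+w_i^t)-H_i(p_i^t)\big].
\]
\end{lemma}
\begin{proof}
Drop the superscript $t$ and put $x_{ij}=P_{ij}(p_i+w_i)$. As $\sum_j(x_{ij}-y_{ij})=w_i$, we can choose $0\le z_{ij}\le(x_{ij}-y_{ij})^+$ with $\sum_jz_{ij}=w_i$. Whenever $z_{ij}>0$ we have $y_{ij}\le x_{ij}-z_{ij}$. By concavity,
\[
\sum_j\big[\varphi_{ij}(y_{ij}+z_{ij})-\varphi_{ij}(y_{ij})\big]\ge\sum_j\big[\varphi_{ij}(x_{ij})-\varphi_{ij}(x_{ij}-z_{ij})\big]\ge H_i(p_i+w_i)-H_i(p_i).
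\]
The last step uses $\sum_j(x_{ij}-z_{ij})=p_i$ and Lemma~\ref{lem:gap}. Keep the $\min\{C,m\}$ entries of $z$ that earn the most and delete the others. The resulting block is feasible and earns at least a fraction $\theta$ of the fees of $z$.
\end{proof}

\begin{proposition}\label{prop:rate}
Along every blockchain, $W^t$ is nonincreasing and $\|V^t-V^\infty\|_1\le2W^t$. Under Assumption~\ref{ass:live}, $W^t\to0$. Moreover, $W^t\le\Lambda/(t+1)$ if $C\ge m$, and $W^t\le(1-\theta\underline f)^tW^0$ if all fees are at least $\underline f$.
\end{proposition}
\begin{proof}
Both $K^t$ and $\Phi^t$ are nondecreasing. By~\eqref{eq:conserve}, $W^t-W^{t+1}\ge\Phi^{t+1}-\Phi^t\ge0$ and
\[
\|V^t-V^\infty\|_1\le\|(K^\infty)^+-(K^t)^+\|_1+W^t+W^\infty\le(W^t-W^\infty)+W^t+W^\infty=2W^t.
\]
If $C\ge m$, block $s+1$ has volume $W^s$, so $(t+1)W^t\le\Lambda$. For any $C$, Lemma~\ref{lem:block} and the concavity of $H_i$ give
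\[
W^t-W^{t+1}\ge\theta\sum_ih_i(w_i^t),\qquad h_i(w):=H_i(\lb_i)-H_i(\lb_i-w).
\]
Thus $h_i(w_i^t)\to0$. Without atoms at zero, $h_i$ is strictly increasing, so $w_i^t\to0$. If all fees are at least $\underline f$, then $h_i(w)\ge\underline fw$, which gives the geometric bound.
\end{proof}

We will also pass to limits in the data. In the next lemma $E$ and $C$ are fixed, but the masses of the bids may vary.

\begin{lemma}\label{lem:closed}
Let $(v^k,b^k)\to(v,b)$, and let $Y^k$ be blockchains for $(v^k,b^k)$ that converge blockwise to $Y$. Then $Y$ is a blockchain for $(v,b)$. If $b$ satisfies Assumption~\ref{ass:live}, then $V^\infty(Y^k)\to V^\infty(Y)$.
\end{lemma}
\begin{proof}
Feasibility passes to the limit, and so does the convention for $C\ge m$. Let $z$ be feasible at $y^t$. Leaving zero rows at zero, define
\[
z_{ij}^k=\min\{z_{ij},\ell^k_{ij}-y^{k,t}_{ij}\}\,\min\Big\{1,\frac{V_i^t(Y^k)}{\sum_lz_{il}}\Big\}.
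\]
Then $z^k$ is feasible at $y^{k,t}$ and $z^k\to z$. The inequality $\Phi(y^{t+1})\ge\Phi(y^t+z)$ now follows from its counterpart for $Y^k$, so $Y$ is a blockchain. Proposition~\ref{prop:rate} gives $\limsup_k\|V^\infty(Y^k)-V^\infty(Y)\|_1\le4W^t(Y)$ for every $t$. Let $t\to\infty$.
\end{proof}

\subsection{Limiting Net Worths}\label{sec:limit}

We can now state the clearing condition for an arbitrary capacity. The case $C\ge m$ contains~\cite[Proposition 4.7]{ABF}.

\begin{theorem}\label{thm:main}
Let $C\ge1$ and let Assumption~\ref{ass:live} hold. Every blockchain satisfies
\begin{equation}\label{eq:relaxed}
p^\infty=\lb-(K^\infty)^-,\qquad \theta\sum_iH_i(p_i^\infty)\le\Phi^\infty\le\sum_iH_i(p_i^\infty).
\end{equation}
Moreover, there is $\xi\in\R^n$ such that $K^\infty$ solves~\eqref{eq:K} with $v+\xi$ in place of $v$, such that $\|V^\infty-V^*\|_1\le\|\xi\|_1$, and such that:
\begin{enumerate}
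\item $\xi=0$ if $C\ge m$ and either the bids are untied or the blockchain is pro rata;
\item $\|\xi\|_1\le2\sqrt{(1-\theta)\bar\Phi\sum_i\rho_i}$ if each $B_i$ has a density bounded by $\rho_i$;
\item $\|\xi\|_1\le2(1-\theta)\bar\Phi/d$ if the bids are $d$-separated.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:rate}, $w^\infty=0$. Thus $V^\infty=(K^\infty)^+$ by~\eqref{eq:conserve}, which is the first identity in~\eqref{eq:relaxed}. Since $p_i^{t+1}\le p_i^t+w_i^t$, Lemma~\ref{lem:block} gives
\[
\Phi^{t+1}-\Phi^t\ge\theta\sum_i\big[H_i(p_i^{t+1})-H_i(p_i^t)\big].
\]
Summing over $t$ proves the lower bound in~\eqref{eq:relaxed}. The upper bound follows from Lemma~\ref{lem:gap}.

Put $\xi_j=\sum_i[\psi_{ij}(y_{ij}^\infty)-R_{ij}(p_i^\infty)]$. Then $K^\infty$ solves~\eqref{eq:K} for $v+\xi$, and Lemma~\ref{lem:compare} gives $\|V^\infty-V^*\|_1\le\|\xi\|_1$. For the pro-rata blockchain, $\xi=0$ by definition. In general, let $\Delta_i$ and $M_i$ be the quantities of Lemma~\ref{lem:gap} for row $i$ of $y^\infty$. We have $\|\xi\|_1\le\sum_iM_i$, and~\eqref{eq:relaxed} gives $\sum_i\Delta_i\le(1-\theta)\bar\Phi$. The three parts of Lemma~\ref{lem:gap} now give the three claims, using the Cauchy--Schwarz inequality for (ii).
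\end{proof}

For discrete bids we can say more. A \emph{lot} is an atom of a bid; lot $a$ has a fee $f_a$ and a size $r_a>0$. We call a bid profile \emph{simple} if it consists of finitely many lots, all fees lie in $(0,1)$, and different lots with the same debtor have different fees.

\begin{theorem}\label{thm:discrete}
Let $C\ge1$ and let the bids be simple.
\begin{enumerate}
\item For every blockchain there is a finite $T$ such that $K^\infty$ is the unique solution of~\eqref{eq:K} for the cash $V^T$ and the bids outstanding after block $T$.
\item Fix the debtor, creditor and fee of each lot, and fix the set of banks with positive initial cash. For Lebesgue-almost all values of these cash holdings and of the lot sizes, there is exactly one blockchain. In particular, the terminal net worths are unique.
\item If every lot has size at least $\beta>0$ and $C\ge2n+\sum_iv_i/\beta$, then the blockchain is unique and (i) holds with $T=0$.
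\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $r_a^t$ be the outstanding size of lot $a$. For each bank $i$ with $p_i^\infty<\lb_i$, let $a(i)$ be its highest-fee lot with $r_{a(i)}^\infty>0$. For these banks $V_i^t\to0$, by Proposition~\ref{prop:rate}. Choose $T$ so that $V_i^t<r^\infty_{a(i)}$ for all these banks and all $t\ge T$, and so that no block after $T$ exhausts a lot. This is possible because there are finitely many lots.

In a block after $T$, each obligation that is used receives a payment on a single lot. Suppose that bank $i$ pays on a lot with fee below $f_{a(i)}$. This lot belongs to a different obligation than $a(i)$, since $a(i)$ is still outstanding. Move the whole payment to the obligation containing $a(i)$. This is feasible, because $V_i^t<r^t_{a(i)}$ and the number of obligations used does not grow. Each moved unit now earns at least $f_{a(i)}$, which contradicts greediness.

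Hence $y^\infty-y^T$ pays the outstanding lots above $a(i)$ in full and pays nothing on those below it. This is the division by seniority for the outstanding bids. The same is trivially true of banks that pay all their debts. Together with the first identity in~\eqref{eq:relaxed}, this shows that $K^\infty$ solves~\eqref{eq:K} for the residual network. The solution is unique because, by~\eqref{eq:sumR}, the right-hand side is a contraction for $\|\cdot\|_1$ with constant $1-\min_af_a$.

(ii) The greedy blocks depend only on the vector $x=(V,r)$ of cash accounts and outstanding lot sizes. For a set $J$ of coordinates, let $O_J\subseteq\R^J$ be the set of nonnegative vectors whose positive coordinates are exactly $J$. Call a set \emph{negligible} if it omits the origin and meets each $O_J$, $J\ne\emptyset$, in a Lebesgue null subset of $\R^J$. We show that miners are indifferent only on a negligible set, and that negligible sets have negligible preimages under a block.

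Fix $J$ and $x\in O_J$. Once the obligations in a greedy block are given, each debtor pays their lots by decreasing fee until either the lots or its cash run out. The block is therefore determined by $x$ and by one of finitely many \emph{patterns}. For each bank $i$ with $V_i>0$, a pattern lists a set $A_i$ of outstanding lots that are paid in full. It may also list one further outstanding lot $a_i$, which receives $V_i-\sum_{a\in A_i}r_a$. Put $g_i=f_{a_i}$, or $g_i=0$ if there is no such lot. The fee of the block is the linear form
\[
\sum_{i:V_i>0}\Big[g_iV_i+\sum_{a\in A_i}(f_a-g_i)r_a\Big]
\]
on $\R^J$. The fees of a debtor are positive and distinct. So the coefficient of $V_i$ determines $a_i$ or its absence, and the nonzero coefficients of the $r_a$ determine $A_i$. Different patterns thus give different forms. The set $X_0$ of vectors with more than one greedy block meets $O_J$ within finitely many hyperplanes, and is negligible.

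Under a fixed pattern, the next vector is a linear function of $x\in\R^J$. We claim that this map is onto a coordinate subspace. Consider the following variables:
\begin{itemize}
\item the payment on each lot listed in the pattern;
\item the new size of each outstanding lot not in $\bigcup_iA_i$;
\item the unspent cash of each bank that has $V_i>0$ and no lot $a_i$.
\end{itemize}
There are exactly $|J|$ of them. They are linear in $x$ and they determine $x$, so they are coordinates on $\R^J$. Each new lot size is either identically zero or one of these variables. Each new cash account is the bank's unspent cash, if any, plus its incoming payments with the weights $1-f_a>0$. No variable enters two coordinates of the new vector. The coordinates that are not identically zero are hence linearly independent, which proves the claim.

Under a linear surjection, null sets have null preimages. So if $X_t$ is negligible, then so is the set $X_{t+1}$ of vectors from which some greedy block leads into $X_t$. Outside the negligible set $\bigcup_tX_t$, every block is uniquely determined.

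(iii) Without a capacity constraint, the unique fee-maximizing block makes each bank $i$ pay the next $w_i$ units in its order of seniority. Along the resulting sequence, these units meet at most $2+w_i/\beta$ lots. Since $W\le\sum_iv_i$, every such block is feasible at capacity $C$. By induction this sequence is the only blockchain, and it respects seniority from the start.
\end{proof}

\begin{corollary}\label{cor:generic}
Fix $E$ and $C\ge1$. In the space of all pairs $(v,b)$, where $v\in\R^n_+$ and each $b_{ij}$, $(i,j)\in E$, is a nonzero finite measure on $[0,1]$, there is a dense $G_\delta$ set on which all blockchains have the same terminal cash accounts.
\end{corollary}
\begin{proof}
Let $\mathcal O_k$ be the open set of pairs having a neighborhood on which any two terminal cash vectors are within $1/k$ of each other. By Lemma~\ref{lem:closed} and a diagonal argument, $\mathcal O_k$ contains every pair with simple bids and a unique blockchain. Simple bids are dense, so these pairs are dense by Theorem~\ref{thm:discrete}(ii). Take $\bigcap_k\mathcal O_k$.
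\end{proof}

\subsection{Sharpness}\label{sec:sharp}

Uniqueness cannot hold for all data. Let $C=1$, and let a bank with cash $2$ face the bids $\delta_{1/2}$ and $2\delta_{1/4}$ from two creditors. Each offers a total fee of $1/2$. The first creditor receives $1/2$ if it is served first, and nothing otherwise.

Nor can the original equation~\eqref{eq:K} describe the limit for all data when $C<m$, on any graph in which seniority can matter.

\begin{proposition}\label{prop:threshold}
Let $E$ be any graph in which some bank has two creditors, and let $C<m$. There are cash holdings, liabilities on $E$ and untied bids with positive fees for which every blockchain has $V^\infty\ne V^*$.
\end{proposition}
\begin{proof}
Let $(i,j),(i,k)\in E$ with $j\ne k$, and give every bank the cash $N=8m$. Put $b_{ik}=N\delta_{1/4}$ and $b_{ij}=\delta_{1/2}$, and let every other bid be $\delta_1$. A block without $(i,k)$ earns less than $m<N/4$. So the first block uses $(i,k)$, spends all the cash of $i$, and pays at least $N-m\ge1$ to $k$.

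Suppose that it also uses $(i,j)$. Since $C<m$, some obligation $e$ with bid $\delta_1$ is unused. Moving the payment on $(i,j)$ to $(i,k)$ loses at most $1/4$. Paying $e$ in the freed slot gains at least $3/4$, even if the unit has to be taken from $(i,k)$. This contradicts greediness.

Bank $i$ never receives cash, so $(i,j)$ is never paid. Thus $V_j^\infty=N-\lb_j$, whereas $V_j^*=N-\lb_j+1/2$.
\end{proof}

\begin{example}[The factor $\theta$]
Let $C<m$ and $N>m+1$. A single debtor with cash $N$ owes $m-1$ unit claims bid at fee $1$, and one claim of size $N$ bid at fee $1/(N-m)$. The first block pays $C-1$ unit claims and spends the remaining cash on the large claim. Hence
\[
\frac{\Phi^\infty}{\sum_iH_i(p_i^\infty)}=\frac{C-1+(N-C+1)/(N-m)}{m-1+(N-m+1)/(N-m)}\longrightarrow\frac Cm\qquad\text{as }N\to\infty.
\]
\end{example}

\begin{example}[The square root]
Let $m/2\le C<m$, $k=m-C$ and $c=(km)^{-1/2}$, so that $1/m\le c\le1/k$. Take $k$ debtors, each with cash $c$ and each owing $1/k$ to each of two creditors. Take $m-2k$ further debtors, each with cash $1/m$ and a single debt $1/m$. All creditors are distinct and have no debts, and all bids are uniform on $[0,1/2]$.

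A claim of size $\ell$ has $\varphi(y)=y/2-y^2/(4\ell)$. A debtor of the second kind thus yields the fee $1/(4m)$. For a debtor of the first kind, one slot yields at least $c/4\ge1/(4m)$, and a second slot adds only $kc^2/8=1/(8m)$. So every debtor gets one slot and spends all its cash in the first block. Seniority would instead split each amount $c$ equally. Therefore
\[
\|V^\infty-V^*\|_1=k\psi(c)\ge kc/2=\tfrac12\sqrt{1-\theta}.
\]
Here $\Lambda\le3$, $\sum_i\rho_i=2\Lambda$ and $\bar\Phi=\Lambda/4$. The bound in Theorem~\ref{thm:main}(ii) is at most $3\sqrt2\sqrt{1-\theta}$, so it is attained up to a factor smaller than $9$.
\end{example}

\section{Optimal Bidding}\label{sec:bidding}

We now fix the liabilities and let each bank $j$ choose its bids $b_{\cdot j}=(b_{ij})_i$. The cash vector $v$ is drawn afterwards, independently of the bids, from a law $\lambda$ with compact support in $\R^n_+$. Bank $j$ maximizes $\E[u_j(V_j^\infty)]$, where $u_j:\R_+\to\R$ is continuous and strictly increasing. The bids available to a bank form a compact metrizable space, and a mixed strategy is a Borel probability measure on it. Payoffs are discontinuous in the bids, so compactness alone does not give an equilibrium.

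\subsection{Nash Equilibrium Bidding}\label{sec:nash}

A \emph{mining rule} is a Borel probability kernel $\kappa$ that assigns to each $(v,b)$ a law on the blockchains for $(v,b)$. It only resolves the miners' indifference: every block is greedy, whatever the banks bid.

\begin{theorem}\label{thm:nash}
Let $C\ge1$. Let each bank $j$ choose from a nonempty closed set $\bcal_j$ of bids, and let Assumption~\ref{ass:live} hold for every profile in $\bcal=\prod_j\bcal_j$. Then there is a mining rule under which the game has a mixed Nash equilibrium. In particular, this holds for unrestricted bids if $C\ge m$. For every $C$, it holds for the set of all bids supported in $[\underline f,1]$, where $\underline f\in(0,1]$.
\end{theorem}
\begin{proof}
We adapt the construction of Simon and Zame~\cite{SZ}. Let $\gcal$ be the set of triples $(v,b,Y)$ with $v\in\operatorname{supp}\lambda$, $b\in\bcal$ and $Y$ a blockchain for $(v,b)$. By Lemma~\ref{lem:closed}, $\gcal$ is compact in the product topology and $G_j:=u_j(V_j^\infty)$ is continuous on it. Hence
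\[
\underline G_j(v,b):=\min\{G_j(v,b,Y):(v,b,Y)\in\gcal\}
\]
is lower semicontinuous. By the measurable maximum theorem~\cite[Theorem 18.19]{AB}, some mining rule $\kappa_j$ attains this minimum everywhere. Fix also an arbitrary mining rule $\kappa_0$.

Take finite sets $\bcal_j^k\subseteq\bcal_j$ that increase in $k$ and have dense union. By Nash's theorem~\cite{Nash}, the finite game with rule $\kappa_0$ has a mixed equilibrium $\sigma^k$, with payoffs $\gamma_j^k$. Let $Q^k$ be the induced law on $\gcal$. Along a subsequence, $Q^k\to Q$, $\sigma_j^k\to\sigma_j$ and $\gamma_j^k\to\gamma_j$. The $(v,b)$-marginal of $Q$ is $\lambda\otimes\sigma$, where $\sigma=\bigotimes_j\sigma_j$. Disintegrate $Q$ over this marginal, using $\kappa_0$ on the exceptional null set. This gives a mining rule $\bar\kappa$.

Every bid in the support of $\sigma_j^k$ earns $\gamma_j^k$. So $\int h(b_{\cdot j})(G_j-\gamma_j^k)\,dQ^k=0$ for every continuous $h$, and this identity passes to the limit. Hence there is a Borel set $N_j$ with $\sigma_j(N_j)=0$ such that, under $\bar\kappa$, every bid outside $N_j$ earns exactly $\gamma_j$ against $\sigma_{-j}$.

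Next let $a\in\bcal_j$, and choose $a^k\in\bcal_j^k$ with $a^k\to a$. The equilibrium property gives
\[
\gamma_j^k\ge\int\underline G_j(v,a^k,b_{-j})\,d(\lambda\otimes\sigma_{-j}^k).
\]
By lower semicontinuity, $\gamma_j\ge\int\underline G_j(v,a,b_{-j})\,d(\lambda\otimes\sigma_{-j})$.

Let $\kappa$ equal $\kappa_j$ at profiles where $j$ is the only bank with $b_{\cdot j}\in N_j$, and equal $\bar\kappa$ at all other profiles. Against $\sigma_{-j}$, a bid outside $N_j$ now earns $\gamma_j$, and a bid in $N_j$ earns at most $\gamma_j$. Thus $\sigma$ is an equilibrium under $\kappa$.
\end{proof}

\subsection{Equilibrium with Pro-Rata Tie-Breaking}\label{sec:prorata}

In this subsection $C\ge m$ and miners build the pro-rata blockchain. By Theorem~\ref{thm:main}, the payoffs are $U_j(b)=\E[u_j(V_j^*(v,b))]$. This is the large-capacity game of~\cite{ABF} with the grids removed.

We allow, but do not require, some obligations to be \emph{senior}, meaning that their bids are frozen at $\ell_{ij}\delta_1$. Such a debt is served before every bid with a fee below $1$ and returns nothing to the network. It models senior debt to outsiders, such as deposits. Let $e_i$ be the total senior debt of bank $i$. All other bids are unrestricted.

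In the \emph{$(D,F)$-grid game}, fees are multiples of $1/F$ and the atoms of $b_{ij}$ have masses that are multiples of $\ell_{ij}/D$. Let $\bar V$ bound $\sum_iv_i$ on $\operatorname{supp}\lambda$, and let $\omega$ be a continuous nondecreasing modulus of continuity for all the $u_j$ on $[0,\bar V]$.

A bank that outbids a rival may push that rival into default and be hurt in turn. The next lemma shows that this feedback never makes the bank lose more than the extra fees it offers.

\begin{lemma}\label{lem:raise}
Suppose that $b'$ differs from $b$ only in the bids of bank $j$, and that $q'_{ij}\ge q_{ij}$ for all $i$. Then, for all $v\ge0$,
\[
V_j^*(v,b')\ge V_j^*(v,b)-c,\qquad c:=\sum_i\big[\varphi'_{ij}(\ell_{ij})-\varphi_{ij}(\ell_{ij})\big].
\]
\end{lemma}
\begin{proof}
The change increases $B_i((f,1])$ and $B_i([f,1])$ for all $f$. By~\eqref{eq:P}, $R'_{il}\le R_{il}$ for $l\ne j$. Since $H_i(s)$ is the largest fee over all divisions of $s$, we also have $H'_i\le H_i+\varphi'_{ij}(\ell_{ij})-\varphi_{ij}(\ell_{ij})$.

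Let $K$ and $K'$ solve~\eqref{eq:K} for $(v,b)$ and $(v,b')$, and put $p'=\lb-(K')^-$. Then $K'$ also solves~\eqref{eq:K} for $(v+\xi,b)$, where $\xi_l=\sum_i[R'_{il}(p_i')-R_{il}(p_i')]$. We have $\xi_l\le0$ for $l\ne j$, and $\sum_l\xi_l\ge-c$ by~\eqref{eq:sumR}. If $K_j\le K_j'$ there is nothing to prove. Otherwise $j$ lies in the set $S$ of Lemma~\ref{lem:compare}, and
\[
K_j^+-(K_j')^+\le-\sum_{l\in S}\xi_l\le-\sum_l\xi_l\le c.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:eps}
Every mixed equilibrium of the $(D,F)$-grid game is an $\eps$-equilibrium of the unrestricted game, with $\eps=\omega(\Lambda/D+\Lambda/F)$.
\end{corollary}
\begin{proof}
Given a deviation of bank $j$, split each $[0,\ell_{ij})$ into $D$ equal intervals. On each interval, replace $q_{ij}$ by its value at the left endpoint, rounded up to a multiple of $1/F$. This gives a grid bid with $q'_{ij}\ge q_{ij}$ and $\int(q'_{ij}-q_{ij})\le\ell_{ij}(1/D+1/F)$. Apply Lemma~\ref{lem:raise}.
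\end{proof}

Exact equilibria need more. Let $Z_i$ be the set of banks other than $i$ that can be reached from $i$ by a directed path in $E$.

\begin{assumption}\label{ass:support}
(i) The support of $\lambda$ contains $\prod_i[0,\lb_i]$. (ii) For every bank $i$, $e_i\ge\sum_{l\in Z_i}\ell_{li}$.
\end{assumption}

Part (i) can be arranged by an arbitrarily small change of $\lambda$ in total variation. Part (ii) concerns only claims that lie on directed cycles, so it holds in every acyclic network.

Let $\tau^j_\eps b$ be the profile in which bank $j$ replaces each of its fees $f$ by $\min\{1,f+\eps\}$. Put
\[
\Gamma(b,\eps)=\sum_j\big[U_j(\tau_\eps^jb)-U_j(b)\big].
\]
Lemma~\ref{lem:raise} gives $\Gamma(b,\eps)\ge-n\omega(\eps\Lambda)$. We now show that, near a tie, some bank gains a definite amount by raising its fees.

\begin{lemma}\label{lem:tie}
Let Assumption~\ref{ass:support} hold and let $b$ be tied. There is $c(b)>0$ such that, for all sufficiently small $\eps>0$ and all sequences $b^k\to b$ and $\eps_k\to\eps$,
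\[
\liminf_k\Gamma(b^k,\eps_k)\ge c(b)-n\omega(\eps\Lambda).
\]
\end{lemma}
\begin{proof}
Let creditors $j_1\ne j_2$ of bank $i$ have atoms of mass at least $\beta>0$ at a fee $f<1$. Put $A_j=b_{ij}((f,1])$, $A=\sum_jA_j$ and $s=A+\beta$. Then $e_i\le s\le\lb_i$.

We first find a scenario in which the tie matters. Define
\[
v_l^*=\lb_l\quad(l\in Z_i),\qquad v_l^*=0\quad(l\notin Z_i\cup\{i\}),\qquad v_i^*=s-\sum_{l\in Z_i}\psi_{li}(\ell_{li}).
\]
By Assumption~\ref{ass:support}, $v^*\in\operatorname{supp}\lambda$. No obligation leads out of $Z_i\cup\{i\}$. So at $v^*$, for any bids, \eqref{eq:K} has a solution in which the banks in $Z_i$ pay in full and those outside $Z_i\cup\{i\}$ pay nothing. Under $b^k$, and under $\tau^j_{\eps_k}b^k$ for any $j\ne i$, bank $i$ then pays
\[
s_k=\min\Big\{\lb_i,\ v_i^*+\sum_{l\in Z_i}\psi^k_{li}(\ell_{li})\Big\}\longrightarrow s.
\]
Each creditor $j$ of $i$ lies in $Z_i$, so
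\begin{equation}\label{eq:equity}
V_j^*(v^*,b^k)=R^k_{ij}(s_k)+\sum_{l\in Z_i}\psi^k_{lj}(\ell_{lj}).
\end{equation}
The same formula holds, with the shifted bids, under $\tau^j_{\eps_k}b^k$. By~\eqref{eq:sumR},
\begin{equation}\label{eq:base}
\sum_jR_{ij}^k(s_k)\longrightarrow s-H_i(s)=\sum_j\psi_{ij}(A_j)+(1-f)\beta.
\end{equation}

Next we compute the effect of a shift. Let $\eps<1-f$ and $h=f+\eps/2$, and let creditor $j$ shift its bids by $\eps_k$. Let $\alpha_k$ be the mass that $j$ then bids in $[h,1]$ on debtor $i$, and let $\alpha_k'$ be the mass that the other creditors bid there. For large $k$, $\alpha_k$ includes all the mass of $b^k_{ij}$ strictly above $f-\eps/4$. The portmanteau theorem gives
\[
\liminf_k\alpha_k\ge b_{ij}([f,1]),\qquad\limsup_k\alpha_k'\le A-A_j.
\]
Either every bid in $[h,1]$ is paid, or only such bids are paid. So the gross payment from $i$ to $j$ is at least $\min\{\alpha_k,s_k-\alpha_k'\}$. Its lower limit is at least $A_j+\beta$ for $j\in\{j_1,j_2\}$, and at least $A_j$ for the other creditors. Valued by $\psi_{ij}$, these lower bounds sum to $\sum_j\psi_{ij}(A_j)+2(1-f)\beta$. The shifts add at most $\eps_k\Lambda$ in fees, summed over $j$. Comparing with~\eqref{eq:equity} and~\eqref{eq:base},
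\[
\liminf_k\sum_{j:(i,j)\in E}\big[V_j^*(v^*,\tau^j_{\eps_k}b^k)-V_j^*(v^*,b^k)\big]\ge(1-f)\beta-\eps\Lambda.
\]

Finally, put $\gamma=(1-f)\beta/(4n)$ and assume $\eps\Lambda<n\gamma$. For each large $k$, some creditor gains at least $3\gamma$ in equity at $v^*$. By Lemma~\ref{lem:compare}, it gains at least $\gamma$ on the set $\{v:\|v-v^*\|_1<\gamma\}$, which has probability $\pi>0$. There its utility rises by at least
\[
\eta=\min_j\min_{z\in[0,\bar V]}\big[u_j(z+\gamma)-u_j(z)\big]>0.
\]
By Lemma~\ref{lem:raise}, no bank loses more than $\omega(\eps_k\Lambda)$ from its own shift in any scenario. Take $c(b)=\pi\eta$.
\end{proof}

\begin{theorem}\label{thm:prorata}
Let $C\ge m$ and let Assumption~\ref{ass:support} hold. Then the unrestricted game with pro-rata tie-breaking has a mixed Nash equilibrium. More precisely, let $\sigma^k$ be mixed equilibria of $(D_k,F_k)$-grid games with $D_k,F_k\to\infty$. Every weak limit point $\sigma$ is an equilibrium of the unrestricted game, and $\sigma$-almost every profile is untied.
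\end{theorem}
\begin{proof}
The $\sigma^k$ exist by Nash's theorem. Limit points exist by compactness, and they are product measures. Pass to a subsequence with $\sigma^k\to\sigma$. By Skorokhod's representation theorem, there are random profiles $b^k\sim\sigma^k$ and $b\sim\sigma$ with $b^k\to b$ almost surely.

We first exclude ties. For $r\in\N$, put $\eps_k=\lceil F_k/r\rceil/F_k$, so that $\eps_k\to1/r$. A shift by $\eps_k$ preserves the grid, so $\E[\Gamma(b^k,\eps_k)]\le0$. Let $\Gamma_r=\liminf_k\Gamma(b^k,\eps_k)$. As $\Gamma$ is bounded, Fatou's lemma gives $\E[\Gamma_r]\le0$, and then $\E[\liminf_r\Gamma_r]\le0$. But $\liminf_r\Gamma_r$ is nonnegative by Lemma~\ref{lem:raise}, and by Lemma~\ref{lem:tie} it is positive when $b$ is tied. Hence $b$ is almost surely untied. Corollary~\ref{cor:cont} now gives $\E[U_j(b^k)]\to\E[U_j(b)]$.

Now let $a$ be any deviation of bank $j$, and let $a_\eps$ be its shift by $\eps$. The bids in $a$ and the mean measures $\E[b_{il}]$, $l\ne j$, have only countably many atoms. So for all but countably many $\eps>0$, no atom of $a_\eps$ below $1$ is an atom of one of these mean measures. For such $\eps$, the profile $(a_\eps,b_{-j})$ is almost surely untied. The rounding in Corollary~\ref{cor:eps} gives grid bids $a^k\to a_\eps$. By Corollary~\ref{cor:cont} and bounded convergence,
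\[
\E[U_j(a_\eps,b_{-j})]=\lim_k\E[U_j(a^k,b^k_{-j})]\le\lim_k\E[U_j(b^k)]=\E[U_j(b)].
\]
Lemma~\ref{lem:raise} then gives $\E[U_j(a,b_{-j})]\le\E[U_j(b)]+\omega(\eps\Lambda)$. Let $\eps\to0$.
\end{proof}

Neither part of Assumption~\ref{ass:support} can be omitted. The following example also shows that the mining rule in Theorem~\ref{thm:nash} cannot always be taken to be pro rata.

\begin{example}\label{ex:none}
There are four risk-neutral banks. Bank $1$ owes one unit to each of banks $2$ and $3$, and banks $2$ and $4$ have no debts.

(a) Let bank $3$ owe two units to bank $4$, and let $v$ equal $(2,0,2,0)$ or $(1,0,0,0)$ with equal probability. Only part (i) of the assumption fails. Bank $3$ earns $(1-\varphi_{13}(1))/2$, so in any equilibrium it bids $\delta_0$.

Bank $2$ has no best response to this. Any bid other than $\delta_0$ is strictly improved by halving its fees, which leaves the gross payments unchanged. The bid $\delta_0$ earns $3/4$, while $\delta_\eps$ earns $1-\eps$. Without a pure best response there is no mixed one, so no equilibrium exists.

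(b) Instead let bank $3$ owe two units to bank $1$ and one senior unit to bank $4$, and let $v$ be uniform on $[0,4]^4$. Only part (ii) fails. For bank $1$, bidding at fee zero maximizes $R_{31}$ pointwise and changes no other $R_{ij}$. By the monotonicity of~\eqref{eq:K} this bid is optimal in every scenario, and it is strictly better than any other when $v_1>2$ and $v_3>3$. So bank $1$ uses it, and then pays in full whenever bank $3$ is solvent. The equity of bank $3$ is therefore $(v_3-2-\varphi_{13}(1))^+$, and bank $3$ bids $\delta_0$.

Halving again improves every bid of bank $2$ other than $\delta_0$. Replacing $\delta_0$ by $\delta_\eps$ raises its receipts from $v_1/2$ to $(1-\eps)v_1$ on the event $\{v_1,v_3<1/2\}$. By Lemma~\ref{lem:raise}, it costs at most $\eps$ elsewhere. This is an improvement for small $\eps$, so no equilibrium exists.
\end{example}

\subsection{Implications for Financial Stability}\label{sec:stability}

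Block size affects who bears losses as well as how fast they are settled. By Proposition~\ref{prop:threshold}, one missing slot can change the terminal equities. A stress test based on~\eqref{eq:K} should therefore be reported with an error bound such as those of Theorem~\ref{thm:main}. For simple bids, Theorem~\ref{thm:discrete}(iii) gives a case in which none is needed: if total cash is $O(n)$ times the smallest lot, a capacity of order $n$ suffices even in a complete network.

Example~\ref{ex:none} shows that tie-breaking matters too. A creditor that is insolvent whenever its debtor defaults has no reason to pay for priority, so its rival only needs to outbid it by the smallest permitted step. Such a fee reflects the grid and says little about the size of the shortfall.

\section{Conclusion}\label{sec:conclusion}

We extended the characterization of terminal net worths in~\cite{ABF} to every block capacity. For bids with no mass at fee zero, seniority holds up to the optimal factor $\min\{1,C/m\}$. For simple bids, the outcome is unique for almost all data and solves the original equation for a residual network. We also obtained equilibria without a bidding grid: with endogenous tie-breaking under Assumption~\ref{ass:live}, and with pro-rata tie-breaking for $C\ge m$ under Assumption~\ref{ass:support}.

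Three questions remain open. First, Theorem~\ref{thm:discrete}(i) gives no general bound on the number $T$ of initial blocks. Second, our existence results do not cover $C<m$ together with unrestricted bids at fee zero, where a payable obligation may wait forever. Finally, we do not know when a tie-breaking rule fixed in advance admits an equilibrium with continuous bids if $C<m$.

\end{document}
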